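\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\bP}{\mathbf P}
\newcommand{\mV}{\,\mathrm{mV}}

\begin{document}

\title{A two-thirds law for propagation failure near depinning\\
in the discrete Hodgkin-Huxley model with slow recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The conduction threshold of the discrete Hodgkin-Huxley model for myelinated nerves is determined in the limit where the ratio $\eps$ of time scales tends to zero and the coupling tends to the depinning value $D_c$ of the fast subsystem. We assume that the critical front is unique, that it depins through a nondegenerate saddle-node, and that a freshly excited node cannot be switched off by its neighbors. The delays between successive nodes then obey an explicit recursion built from an Airy eigenvalue, which yields a threshold $D_c+A\eps^{2/3}$. Just above it there are two traveling waves, and a step stimulus crosses the whole fiber. Below it, except at a discrete set of values of the scaled coupling, the impulse stalls after finitely many nodes for a time at least of order $1/\eps$. For the parameters of a frog nerve we verify the assumptions, and we prove that the waves can be taken to be solitary pulses and that the block is permanent.
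\end{abstract}

\maketitle

\section{Introduction}

A myelinated axon conducts by firing its nodes of Ranvier one after another. When the coupling between nodes is weakened, the delays grow and conduction finally stops. The discrete Hodgkin-Huxley (HH) model describes this process with two fast and two slow variables at each node \cite{hh,carpio}. It contains a coupling $D$ and a small ratio of time scales $\eps$. A basic problem is to find the boundary between conduction and block in the $(D,\eps)$ plane.

Carpio \cite{carpio} constructed the pulses of this model by matched asymptotic expansions and identified two obstructions. First, the leading edge is a front of the fast subsystem, which is pinned below a coupling $D_c$. Second, the peak must contain at least one node, which requires $\eps\le Cc_+$, where $c_+$ is the front speed. With the depinning law $c_+\propto(D-D_c)^{1/2}$ \cite{cbdepin}, these conditions allow $\eps$ to be as large as a multiple of $(D-D_c)^{1/2}$.

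Fronts and pinning in scalar lattices have a well developed theory \cite{keener,zinner,mp}. Pulses have been constructed rigorously for the continuous HH equations \cite{hastings,carpenter} and for lattices with one fast and one slow variable, notably the FitzHugh-Nagumo (FHN) lattice \cite{chen,hs,sh}. The FHN theorems assume a moving front and do not reach the joint limit $\eps\to0$, $D\to D_c$. Sufficient conditions for failure, also for HH kinetics, were obtained by comparison in \cite{peral}. The boundary itself has been studied formally and numerically. Booth and Erneux \cite{booth} explained failure in FHN chains as slow capture near a limit point. Carpio \cite{trains} observed that FHN pulses near $D_c$ disappear while they are still tall and wide, attributed this to the drift of the slow variable at the leading edge, and gave a formal prediction for small $D$.

Here we prove that this drift sets the threshold in the full HH lattice, under the hypotheses on the depinning transition stated in Section \ref{sec:hyp}. The critical $\eps$ is of order $(D-D_c)^{3/2}$. At the threshold the speed is of order $\eps^{1/3}$, and the number of excited nodes is at least of order $\eps^{-2/3}$. The exponent $2/3$ and the Airy function are familiar from slow passage through a single fold \cite{ks}. In a fiber there are infinitely many passages, and each inherits the inactivation accumulated during the earlier ones. This memory fixes the constant in the threshold, creates a fast and a slow wave, and determines how many nodes a failing impulse crosses. For the frog data of \cite{carpio} we verify all the hypotheses and also control the recovery phase. To our knowledge this gives the first existence proof for pulses of the discrete HH model. It covers small $\eps$ and couplings between the threshold and a fixed value above $D_c$.

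Section \ref{sec:model} describes the model and states the results. Sections \ref{sec:fast} and \ref{sec:step} analyze the fast system and the firing of one node. Traveling waves are constructed in Section \ref{sec:waves}, and propagation failure is treated in Section \ref{sec:failure}. Section \ref{sec:conclusion} summarizes. Appendix \ref{app:rec} studies the recursion. Appendices \ref{app:frog}, \ref{app:spike} and \ref{app:rest} deal with the frog nerve.

\section{The Hodgkin-Huxley model near propagation failure}
\label{sec:model}

\subsection{Dimensionless equations}

With $\Delta v_k=v_{k+1}-2v_k+v_{k-1}$, the state $X_k=(v_k,m_k,n_k,h_k)$, $k\in\mathbb Z$, obeys
\begin{equation}\label{hh}
\begin{aligned}
v_k'&=D\Delta v_k-I(v_k,m_k,n_k,h_k), &
m_k'&=\Lambda_m(v_k)[m_\infty(v_k)-m_k],\\
n_k'&=\eps\Lambda_n(v_k)[n_\infty(v_k)-n_k], &
h_k'&=\eps\lambda\Lambda_h(v_k)[h_\infty(v_k)-h_k],
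\end{aligned}
\end{equation}
where
\[
I=g_Kn^4v+g_{Na}m^3h(v-1)+g_L(v-V_L).
\]
The potassium and sodium reversal potentials are normalized to $0$ and $1$, and $0\le V_L<1$. The conductances and $\lambda$ are positive. Each gate $i=m,n,h$ has smooth positive opening and closing rates $\alpha_i=\Lambda_ii_\infty$ and $\beta_i=\Lambda_i(1-i_\infty)$. They satisfy $\alpha_i'>0>\beta_i'$ for $m$ and $n$, and the opposite inequalities for $h$. All states lie in the invariant box $\mathcal B=[0,1]^4$. We fix a uniform equilibrium $X^*=(v^*,m^*,n^*,h^*)$, the rest state.

Write $u=(v,m)$, $[v]=(v,m_\infty(v))$ and $z=(n-n^*,h^*-h)$. Inequalities between vectors are componentwise, and $|\cdot|$ is the maximum norm. For given $z(t)$ the equations for $u$ are cooperative, so they satisfy the comparison principle. The slow equations read
\begin{equation}\label{slow}
z_k'=\eps\,[G(v_k)-\Lambda(v_k)z_k],
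\end{equation}
where $\Lambda$ is a positive diagonal matrix, $G(v^*)=0$, and $G(v)>0$ for $v>v^*$.

\subsection{The depinning transition}
\label{sec:hyp}

Let $f(v)=-I(v,m_\infty(v),n^*,h^*)$. We assume that the following holds at some $D_c>0$.
\begin{itemize}
\item[(H1)] $f'(v^*)<0$, and $f(\vartheta)>2D_c\vartheta$ for some $\vartheta\in(v^*,1)$. In $[\vartheta,1]$ the function $f$ has a single zero $\nu$, and $f'(\nu)<0$.
\item[(H2)] Up to translation, $D_c\Delta P_k+f(P_k)=0$ has exactly one nonincreasing solution with $P_{-\infty}=\nu$ and $P_{+\infty}=v^*$.
\item[(H3)] The equation $D_c\Delta\phi_k+f'(P_k)\phi_k=0$ has a positive solution $\phi\in\ell^2$, and
\[
a=\sum_k\phi_k\Delta P_k>0,\qquad b=\frac12\sum_k\phi_k^3f''(P_k)>0 .
\]
\end{itemize}
These describe the saddle-node scenario of \cite{cbdepin} in a saltatory regime. By (H1), $P$ does not take the value $\vartheta$. We index it so that $P_0<\vartheta<P_{-1}$.

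Let $(Sd)_k=d_{k+1}$ and $G(P)=(G(P_k))_k$. With all coefficients evaluated at $([P_k],n^*,h^*)$, set
\[
Z=\sum_k\phi_k^2\Big(1-\frac{I_m\,m_\infty'}{\Lambda_m}\Big),\qquad
\ell(z)=\sum_k\phi_k\,(I_n,-I_h)\cdot z_k,\qquad
\kappa_l=\ell\big(S^lG(P)\big).
\]
The numbers $Z$ and $\kappa_l$, $l\ge0$, are positive, and $\kappa_l$ decays exponentially. We define
\begin{equation}\label{scales}
\theta=\Big(\frac{Z^2}{b\kappa_0}\Big)^{1/3},\quad
q_l=\frac{\kappa_l}{\kappa_0},\quad K=\sum_{l\ge1}q_l,\quad
\mu=D-D_c,\quad M=\frac{a\mu}{\kappa_0\theta\,\eps^{2/3}} .
\end{equation}

\subsection{The delay recursion}
\label{sec:rec}

Let $E(\tau)$ be the lowest Dirichlet eigenvalue of $-d^2/d\sigma^2+\sigma$ on $(0,\tau)$. It decreases from $+\infty$ to $E_\infty=2.338\ldots$, where $-E_\infty$ is the largest zero of $\mathrm{Ai}$. Let $\Theta$ be its inverse, extended by $\Theta=\infty$ on $[-\infty,E_\infty]$. The scaled delays $\tau_j(M)$ are defined by
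\begin{equation}\label{rec}
\tau_j=\Theta\Big(M-\sum_{l=1}^jq_l\tau_{j-l}\Big),\qquad j\ge0 .
\end{equation}
The critical value of $M$ is
\begin{equation}\label{Mc}
M_c=\min_{\tau>0}\,\{E(\tau)+K\tau\}.
\end{equation}
Appendix \ref{app:rec} establishes the following facts. For $M>M_c$ the equation $E(\tau)+K\tau=M$ has exactly two roots $\tau_f(M)<\tau_s(M)$. They are simple, they merge as $M\downarrow M_c$, and $\tau_j(M)\uparrow\tau_f(M)$. Moreover, there are numbers $E_\infty=M_0<M_1<\cdots$, converging to $M_c$, such that $\tau_j(M)$ is finite exactly when $M>M_j$.

\subsection{Results}

Throughout the paper, $(\eps,D)$ runs along a sequence such that
\[
\eps\to0,\qquad D\to D_c,\qquad M\to\bar M\in[-\infty,\infty].
\]
The assertions hold for all sufficiently late terms of the sequence. A node \emph{fires} when its potential first reaches $\vartheta$.

\begin{theorem}\label{th:waves}
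Assume (H1)--(H3) and $\bar M>M_c$. Then (\ref{hh}) has a traveling wave $X_k(t)=X(t-k/c)$ in which every node fires, with $X(-\infty)=X^*$ and
\[
c=\frac{\eps^{1/3}}{\theta\,\tau_f(M)}\,(1+o(1)).
\]
If $\bar M$ is finite, there is a second such wave, with $\tau_s$ in place of $\tau_f$.
\end{theorem}

A \emph{step stimulus} is an initial state, independent of $\eps$ and $D$, such that
\[
z=0,\qquad [\vartheta]\le u_k\le[P_k]\ \ (k<0),\qquad u_k=[v^*]\ \ (k\ge0).
\]
Let $t_j$ be the firing time of node $j\ge0$, and put $t_{-1}=0$.

\begin{theorem}\label{th:block}
Assume (H1)--(H3) and apply a step stimulus.
\begin{itemize}
\item[(a)] If $\bar M>M_c$, all nodes fire and, uniformly in $j\ge0$,
\begin{equation}\label{delays}
t_j-t_{j-1}=\theta\,\eps^{-1/3}\,\tau_j(M)\,(1+o(1)).
\end{equation}
\item[(b)] Let $M_{N-1}<\bar M<M_N$ with $N\ge1$, or let $\bar M<M_0$ and $N=0$. Then (\ref{delays}) holds for $j<N$, and there is $\delta>0$ such that no node $k\ge N$ fires before time $\delta/\eps$.
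\end{itemize}
\end{theorem}

\begin{theorem}\label{th:frog}
For the frog nerve specified in Appendix \ref{app:frog}, (H1)--(H3) hold at some $D_c\in(0.003,0.0036)$. The waves in Theorem \ref{th:waves} can be chosen to be solitary pulses, that is, $X(\pm\infty)=X^*$. In Theorem \ref{th:block}(b), no node $k\ge N$ ever fires, and $X_k(t)\to X^*$ uniformly in $k$ as $t\to\infty$.
\end{theorem}

Since the sequence is arbitrary, these results are uniform. Given $M'>M_c$, there is $\delta>0$ such that the fast wave exists and the stimulus propagates whenever $\eps<\delta$, $D\le D_c+\delta$ and $M\ge M'$. For the frog nerve and small fixed $\delta$, let $D_b(\eps)$ be the supremum of the couplings $D\le D_c+\delta$ at which some node never fires. The intervals $(M_{N-1},M_N)$ accumulate at $M_c$, so
\begin{equation}\label{law}
D_b(\eps)=D_c+A\eps^{2/3}+o(\eps^{2/3}),\qquad
A=\frac{M_c}{a}\Big(\frac{Z^2\kappa_0^2}{b}\Big)^{1/3}.
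\end{equation}

\section{The fast system at the depinning threshold}
\label{sec:fast}

By the \emph{critical system} we mean the equations for $u$ with $z=0$ and $D=D_c$. It has the stationary solution $\bP=([P_k])_k$. Node $k$ is called \emph{excited} when $u_k\ge[\vartheta]$.

\begin{lemma}\label{lem:exc}
(i) There is $\delta_0>0$ such that an excited node stays excited while $|z_k|,|\mu|\le\delta_0$.

(ii) For each $\delta>0$ the following holds for all large $k_1$. Suppose that during a time interval of length $k_1$ the nodes with $|i-k|\le k_1$ are excited and $|z_i|,|\mu|\le1/k_1$. Then $|u_k-[\nu]|\le\delta$ at the end of the interval.
\end{lemma}

\begin{proof}
On the boundary of $\{u_k\ge[\vartheta]\}$ we have $m_k'\ge0$ where $m_k=m_\infty(\vartheta)$, and $v_k'\ge f(\vartheta)-2D\vartheta-O(\delta_0)>0$ where $v_k=\vartheta$. This gives (i). If (ii) failed, a limit of translates would solve the critical system for $t\le0$, with all nodes excited, and would differ from $[\nu]$. But the uniform solutions starting from $[\vartheta]$ and $(1,1)$ both tend to $[\nu]$. Comparison from arbitrarily early times gives a contradiction.
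\end{proof}

By (H1), the tails of $P$ and $\phi$ converge exponentially. Fix $\rho<1$ close to $1$, so that in particular they converge like $O(\rho^{4|k|})$. Let $\mathcal X$ be the space of sequences with norm
\[
\|d\|=\sup_k\rho^{-k}|d_k|,
\]
and let $\mathcal Y=\mathcal X\cap\ell^\infty$. This norm requires decay ahead of the front and discounts the wake. The shift is a contraction: $\|Sd\|=\rho\|d\|$.

For $d=u-\bP$ the critical system reads $d'=Ld+\mathcal N(d)$, with $\mathcal N(d)_k=O(|d_k|^2)$. The positive sequences
\[
\Phi_k=\phi_k\,(1,m_\infty'),\qquad \Psi_k=\phi_k\,(1,-I_m/\Lambda_m)
\]
are right and left null vectors of $L$, and $\langle\Psi,\Phi\rangle=Z$. Evaluating the vector field at $u_k=[P_k+x\phi_k]$ and pairing with $\Psi$ gives
\begin{equation}\label{quad}
\langle\Psi,\mathcal N(x\Phi)\rangle=bx^2+O(x^3).
\end{equation}
From now on we use the coordinates $d=x\Phi+y$, where $\langle\Psi,y\rangle=0$.

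\begin{lemma}\label{lem:gap}
On the subspace $\langle\Psi,y\rangle=0$, the semigroup $e^{Lt}$ decays exponentially in $\mathcal X$ and in $\mathcal Y$.
\end{lemma}

\begin{proof}
The operator $L$ is bounded and irreducible. Its diagonal entries are negative and its other entries are nonnegative. It is a compact perturbation of the operator $L_\infty$ whose coefficients are evaluated at $\nu$ for $k<0$ and at $v^*$ for $k\ge0$. For small $\delta>0$ and $\rho$ near $1$, (H1) shows that $w_k=\rho^k(1,m_\infty'+\delta)$ satisfies $L_\infty w\le-\omega'w$ for some $\omega'>0$. Hence the spectrum of $L$ in $\mathrm{Re}\,s>-\omega'$ consists of isolated eigenvalues of finite multiplicity.

Let $Ld=sd$ with $d\ne0$ and $\mathrm{Re}\,s\ge0$. Taking moduli entry by entry gives
\[
(|s-L_{ii}|+L_{ii})\,|d_i|\le(L|d|)_i .
\]
Pairing with $\Psi$ shows that $s=0$ and $L|d|=0$. By irreducibility, no entry of $d$ vanishes. The kernel is therefore one dimensional, and $Z\ne0$ excludes a Jordan block. This proves the claim in $\mathcal X$. The same argument with $\rho=1$ proves it in $\ell^\infty$, and hence in $\mathcal Y$.
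\end{proof}

In either space we may thus choose an equivalent norm $\|\cdot\|_*$ on this subspace with $\|e^{Lt}y\|_*\le e^{-\omega t}\|y\|_*$, $\omega>0$. Unless stated otherwise, the space is $\mathcal X$.

\begin{lemma}\label{lem:orbit}
(i) The critical system has an entire solution $U$ with $U'>0$, which joins $\bP$ at $t=-\infty$ to $S^{-1}\bP$ at $t=+\infty$ in $\mathcal Y$. Every nonconstant solution that tends to $\bP$ in $\mathcal Y$ as $t\to-\infty$ is a time translate of $U$.

(ii) There is $C_0$ with the following property. If a nonconstant solution lies below $\bP$ and tends to $\bP$ in $\mathcal Y$ as $t\to+\infty$, then $x<0$, and $\|y\|_*\le C_0x^2$ at arbitrarily large times.
\end{lemma}

\begin{proof}
(i) We use a perturbation argument of the kind in \cite{dh}. Add the term $s(S^{-1}\bP-u)$, $s>0$, to the critical system, and start from $\bP$. By comparison, the solution is nondecreasing in $t$, is nonincreasing in $k$, and stays in the order interval between $\bP$ and $S^{-1}\bP$. This interval is compact in $\mathcal Y$.

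For small $s$ there is no stationary state in a fixed small ball around $\bP$. Indeed, such a state would have $y=O(x^2+s)$, and (\ref{quad}) would give
\[
0=bx^2+s\langle\Psi,S^{-1}\bP-\bP\rangle+o(x^2+s)>0 .
\]
So the solution leaves the ball, at a time that tends to infinity as $s\to0$. Moving that time to $0$ and passing to a limit gives a nondecreasing entire solution $U$, with $U(0)$ on the boundary of the ball. By (H2), its limits are $\bP$ and $S^{-1}\bP$. The equation for $U'$ is cooperative and irreducible, so $U'>0$.

By Lemma \ref{lem:gap} and the center manifold theorem \cite{henry}, there is a smooth local invariant curve $y=O(x^2)$ that contains every solution staying near $\bP$ for all negative times. On it, $Zx'=bx^2+O(x^3)$. Exactly one orbit therefore leaves $\bP$.

(ii) Since $\Psi>0$, we have $x<0$. Work in $\mathcal Y$, where $\|y\|_*'\le-\omega\|y\|_*+C(x^2+\|y\|_*^2)$. Here and below, derivatives of norms are upper right derivatives. If $\|y\|_*$ exceeded a large multiple of $x^2$ at all large times, then $y$ and $x$ would decay exponentially. On the other hand, $d\le0$ implies
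\[
|x'|\le C\sum_k\phi_k|d_k|^2\le C\|d\|_\infty|x| .
\]
Since $\|d\|_\infty$ would be integrable, $x$ could not tend to zero. This proves the bound in $\mathcal Y$, and hence in $\mathcal X$.
\end{proof}

Choose the origin of time so that $U_0(0)>[\vartheta]$, and let $\vartheta_1$ be the potential of $U_0(0)$. Lemma \ref{lem:orbit}(ii) applies to $W=SU$.

It also applies to the solution $W^0$ of the critical system that starts from the step stimulus. To see this, note that the state equal to $[\vartheta]$ for $k<0$ and to $[v^*]$ for $k\ge0$ is a subsolution. It generates a solution below $W^0$ that is nondecreasing in $t$ and nonincreasing in $k$. By (H1) and (H2) its limit is $\bP$. The convergence holds in $\mathcal Y$, by monotonicity in $k$ behind the front and by the bounds $[v^*]\le u_k\le\bP_k$ ahead of it. Finally, $W^0\le\bP$.

\section{The firing of one node}
\label{sec:step}

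\subsection{Reduction to a scalar equation}

We return to the full system (\ref{hh}). Define $R(r)$ by $\rho^{R(r)}=r^{3/2}$. Given a continuous, positive and nondecreasing function $\hat r(t)$, let $\mathcal C$ be the region
\[
|x|\le\eta,\qquad \|y\|_*\le C_1(x^2+\hat r^{3/2}).
\]

\begin{lemma}\label{lem:red}
There are $k_1$ and $C_1>C_0$ such that the following holds if $\eta$ is small and $\hat r$ is small in terms of $\eta$. Suppose that $|\mu|,\|z\|\le\hat r^2$ on $[0,t^\sharp]$, and that the nodes $-R(\hat r(0))\le k<0$ are excited at $t=0$. If the solution lies in $\mathcal C$ at some time $t\ge k_1$, then up to time $t^\sharp$ it can leave $\mathcal C$ only through $x=\eta$. Until it does,
\begin{equation}\label{red}
Zx'=a\mu+bx^2-\ell(z)+O\big((|x|+\hat r^{1/2})(x^2+\hat r^2)\big).
\end{equation}
\end{lemma}

\begin{proof}
In $\mathcal C$ we have $d'=Ld+\mathcal N(d)+O(\hat r^2)$ in $\mathcal X$. Fix a small $\delta>0$ and put $R=R(\hat r(t))$. On $[0,t]$ the nodes $-R\le k<0$ satisfy $|z_k|\le\hat r(t)^{1/2}$, so they are excited. For large $k_1$, Lemma \ref{lem:exc}(ii) gives $|d_k|\le2\delta$ when $-R+k_1\le k<-k_1$. The same bound holds for $k\ge-k_1$ if $\eta$ and $\hat r$ are small. At all these nodes,
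\[
|\mathcal N(d)_k|\le C(x^2|\Phi_k|+\delta|y_k|).
\]
At the remaining nodes, the boundedness of $d$ gives $\rho^{-k}|\mathcal N(d)_k|\le C\rho^{-k_1}\hat r^{3/2}$. Fixing $\delta$, and then $k_1$, we obtain
\[
\|y\|_*'\le-\tfrac{\omega}{2}\|y\|_*+C(x^2+\hat r^{3/2}).
\]

Next, pair the equation for $d$ with $\Psi$. Since $\sum\phi_k\rho^{3k}<\infty$, Taylor's formula and (\ref{quad}) give
\[
Zx'=a\mu+bx^2-\ell(z)+O\big(|x|\,\|y\|+\|y\|^2+\|d\|^3+\hat r^2\|d\|+\hat r^4\big).
\]
In $\mathcal C$ this is (\ref{red}). In particular $|(x^2)'|\le C\eta(x^2+\hat r^2)$, so the bound on $y$ persists if $C_1$ is large and $\eta$ is small. Finally, $x'>0$ at $x=-\eta$.
\end{proof}

\subsection{The Airy limit}

If $\bar M$ is finite, put $r=\eps^{1/3}$, $e=1$ and $\tilde M=\bar M$. If $\bar M=\pm\infty$, put $r=|M|^{1/2}\eps^{1/3}$, $e=0$ and $\tilde M=\pm1$. In both cases
\[
r\to0,\qquad \eps/r^3\to e,\qquad a\mu/(\kappa_0\theta r^2)\to\tilde M .
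\]
Let $\Theta_e(\zeta)\in(0,\infty]$ be the first positive zero of the solution of
\begin{equation}\label{airy}
Y''+(\zeta-e\sigma)Y=0,\qquad Y(0)=0,\quad Y'(0)=1 .
\end{equation}
Thus $\Theta_1=\Theta$, and $\Theta_0(\zeta)=\pi/\sqrt\zeta$ for $\zeta>0$.

By Lemma \ref{lem:orbit}(ii), there is $T_0\ge k_1$ such that $W(T_0)$ satisfies $-\eta<x<0$ and $\|y\|_*<C_1x^2$. The vector field is Lipschitz in the norm of $\mathcal X$ on $\mathcal B^{\mathbb Z}$. We can therefore fix $\delta_1>0$ with the following property. If $\|u(0)-W(0)\|\le\delta_1$, and $\mu$ and $\|z\|$ are small, then $u(T_0)$ satisfies the same inequalities with a uniform margin, and no node $k\ge0$ fires in $[0,T_0]$. The same is true for the step stimulus, with $W^0$ in place of $W$ and another $T_0$.

Fix any $B>0$. An initial state is \emph{admissible} if it is the step stimulus, or if
\begin{equation}\label{adm}
\|u-W(0)\|\le\delta_1,\qquad u_k\ge[\vartheta]\ \text{ for }-R(r)\le k<0,\qquad \|z\|\le Br^2 .
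\end{equation}

\begin{lemma}\label{lem:step}
Take admissible initial states with $\ell(z(0))/(\kappa_0\theta r^2)\to H$, and put $\zeta=\tilde M-H$. Let $T$ be the first time at which $v_0=\vartheta_1$.

(i) If $\Theta_e(\zeta)<\infty$, then
\begin{equation}\label{step}
rT/\theta\to\Theta_e(\zeta),\qquad \|u(T)-U(0)\|\to0,\qquad
\|z(T)-z(0)-\eps TG(P)\|=o(r^2).
\end{equation}
Moreover, $v_0'(T)>0$ and node $0$ fires at time $T-O(1)$. At time $T$ the nodes $-R(r)\le k\le0$ are excited, and no node $k>0$ has fired.

(ii) If $\zeta<eE_\infty$, there is $\delta>0$ such that no node $k\ge0$ fires before time $\delta/\eps$. For $3\delta/4\le\eps t\le\delta$ we have $\|u-\bP\|\le C\eta$ and $u_0<\bP_0$.
\end{lemma}

\begin{proof}
As long as $\|u-\bP\|$ is bounded, (\ref{slow}) gives
\begin{equation}\label{zbound}
\|z(t)\|\le Br^2+C\eps t .
\end{equation}
Let $\sigma=rt/\theta$. On bounded intervals of $\sigma$, Lemma \ref{lem:red} applies with $\hat r$ a constant multiple of $r$. It applies from time $T_0$ until the time $t_\eta\le\infty$ at which $x=\eta$.

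\emph{The passage time.} For each fixed $\eta'>0$, (\ref{red}) gives $Zx'\ge bx^2/2$ when $\eta'\le|x|\le\eta$. The solution spends a bounded time $t$ in this range. Hence $\|u-\bP\|\to0$ in measure with respect to $\sigma$. Integrating (\ref{slow}) yields
\begin{equation}\label{zdrift}
z(t)=z(0)+\eps tG(P)+o(r^2)\quad\text{in }\mathcal X .
\end{equation}
Define $\chi\in(-\pi/2,\pi/2)$ by $x=(Zr/b\theta)\tan\chi$. By (\ref{scales}), (\ref{red}) and (\ref{zdrift}),
\[
\frac{d\chi}{d\sigma}=\sin^2\chi+(\zeta-e\sigma)\cos^2\chi+O(|x|)+o(1).
\]
The error tends to zero in $L^1$, and $\chi\to-\pi/2$ at $t=T_0$. So $\chi$ converges uniformly to the continuous angle given by $\tan\chi=-Y'/Y$, with $Y$ as in (\ref{airy}). That angle first reaches $\pi/2$ at $\sigma=\Theta_e(\zeta)$, with slope one. Since $x=\eta$ corresponds to $\chi=\pi/2-o(1)$, we conclude that $rt_\eta/\theta\to\Theta_e(\zeta)$.

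\emph{The jump.} Suppose that $\Theta_e(\zeta)<\infty$. Along a subsequence, $u(t_\eta+\cdot)$ converges at each node, locally uniformly in time, to an entire solution $\tilde U$ of the critical system. All its nodes $k<0$ are excited. For $t\le0$ it satisfies $|x|\le\eta$, $\|y\|\le Cx^2$ and $Zx'\ge bx^2/2$, with $x(0)=\eta$. Thus $\tilde U\to\bP$ in $\mathcal X$ as $t\to-\infty$. By Lemma \ref{lem:exc}(ii) it also converges in $\mathcal Y$. So $\tilde U$ is a translate of $U$.

We claim that $\|u(t_\eta)-\tilde U(0)\|\to0$. In $\mathcal C$ we have $|\mathcal N(d)_k|\le C\min(1,\rho^{2k})$. Hence convergence of $\mathcal N(d)$ at each node implies convergence in $\mathcal X$. Duhamel's formula for $y$ on $[t_\eta-t',t_\eta]$ then gives $\limsup\|u(t_\eta)-\tilde U(0)\|\le C\exp(-\omega t')$ for every $t'$, which proves the claim. Lipschitz dependence extends the convergence to bounded later times. Since $U'>0$ and $U_k\le\bP_0$ for $k>0$, part (i) follows from (\ref{zdrift}) and Lemma \ref{lem:exc}(i).

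\emph{The stall.} Suppose that $\zeta<eE_\infty$. Then $Y>0$ on $(0,\infty)$, and $Y'>0$ for large $\sigma$. Indeed, $Y$ is eventually convex, and a bounded solution of (\ref{airy}) would require $e=1$ and $\mathrm{Ai}(-\zeta)=0$. Therefore $x<0$ at any large fixed $\sigma=\sigma_1$.

Now apply Lemma \ref{lem:red} with $\hat r^2=C_2(r^2+\eps t)$ and $t\le\delta/\eps$. By (\ref{zbound}) this is allowed if $C_2$ is large and $\delta$ is small. In $\mathcal C$ we have $\ell(z)'\ge\eps\kappa_0/2$. If $\sigma_1$ is large, there is thus $c_0>0$, independent of $\delta$, such that for $\sigma\ge\sigma_1$
\[
\ell(z)-a\mu\ge\tfrac12\kappa_0\eps t-\kappa_0\theta(\zeta+o(1))r^2\ge c_0\hat r^2 .
\]
For small $c_1$ and $\delta$, (\ref{red}) gives $Zx'\le-c_0\hat r^2/2$ whenever $-c_1\hat r\le x\le0$. So $x$ stays negative, and the solution stays in $\mathcal C$.

For $\delta/2\le\eps t\le\delta$ we have $r_1\le\hat r\le2r_1$, where $r_1^2=C_2\delta/2$. Within a bounded time $x$ falls below $-c_1r_1$, and it remains there. Then $u_0-\bP_0=x\Phi_0+O(x^2+r_1^{3/2})<0$.
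\end{proof}

The lemma holds for every sequence of admissible states. The errors in (\ref{step}) are therefore uniform over all admissible states for which $\zeta$ stays in a compact set on which $\Theta_e$ is finite.

\section{Construction of traveling waves}
\label{sec:waves}

We now prove Theorem \ref{th:waves} by finding a state that reproduces itself one node further on. Let $\tau^\circ$ be $\tau_f(\bar M)$ or $\tau_s(\bar M)$ if $e=1$, and let $\tau^\circ=\pi$ if $e=0$. The function $\Theta_e(\tilde M-eK\tau)-\tau$ changes sign at $\tau^\circ$. Let $J$ be a small compact interval centered at $\tau^\circ$, on which this function is finite. For $\tau\in J$ put
\[
z^\tau=\frac{\eps\theta\tau}{r}\sum_{l\ge1}S^lG(P).
\]
Then $\ell(z^\tau)/(\kappa_0\theta r^2)\to eK\tau$.

Let $\mathcal K_\tau$ be the set of states in $\mathcal B^{\mathbb Z}$ that satisfy the first two conditions in (\ref{adm}) together with $\|z-z^\tau\|\le\delta_2r^2$. These states are admissible for a fixed $B$. The set $\mathcal K_\tau$ is a product of closed intervals whose endpoints are continuous in $\tau$. These intervals are nonempty. For $u$ they contain $W(0)$. For $z_k$ they contain $0$ if $k$ is below a fixed negative index, because $z^\tau_k=O(r^2(1+|k|))$, and they contain $z_k^\tau$ otherwise. Let $\pi_\tau$ be the coordinatewise projection onto $\mathcal K_\tau$, and let $\pi_J$ be the projection onto $J$.

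Given a state $\Xi$ and $\tau\in J$, let $(X_k(t))_k$ be the solution starting from $\pi_\tau\Xi$. By Lemma \ref{lem:step}(i), if $\delta_2$ is small then $T$ is finite, and $rT/\theta-\tau$ has opposite signs at the two ends of $J$, independently of $\Xi$. Choose the sign $\pm$ so that $\pm(rT/\theta-\tau)$ is positive at the left end. Consider the map
\begin{equation}\label{map}
(\Xi,\tau)\mapsto\Big(\pi_\tau\big((X_{k+1}(T))_k\big),\ \pi_J\big(\tau\pm(rT/\theta-\tau)\big)\Big).
\end{equation}
The flow is continuous in the product topology, by Gronwall's inequality in the norm $\sup_k2^{-|k|}|X_k|$. The time $T$ is continuous because $v_0'(T)>0$. So (\ref{map}) is a continuous map of the compact convex set $\mathcal B^{\mathbb Z}\times J$ into itself. By the Schauder-Tychonoff theorem it has a fixed point.

At the fixed point $\Xi\in\mathcal K_\tau$, and the signs at the ends of $J$ force $T=\theta\tau/r$. Then $S(z^\tau+\eps TG(P))=z^\tau$, and (\ref{step}) gives
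\[
\|Sz(T)-z^\tau\|\le\rho\,\delta_2r^2+o(r^2)\le\delta_2r^2,\qquad \|Su(T)-W(0)\|\to0 .
\]
The required nodes are excited as well. Hence the projection in (\ref{map}) has no effect, and $X_{k+1}(T)=X_k(0)$ for all $k$.

The formula $X(t-kT)=X_k(t)$, $0\le t\le T$, now defines a traveling wave of speed $1/T$. The bounds in $\mathcal X$ give $X(-\infty)=X^*$. Since $J$ is arbitrarily small, the speed has the stated asymptotics. For $e=0$ we use here that $\sqrt M\,\tau_f(M)\to\pi$. Theorem \ref{th:waves} is proved.

By Lemma \ref{lem:exc}(i), each node of the wave stays excited for a time at least of order $1/\eps$. The peak therefore contains at least a constant times $\eps^{-2/3}$ nodes.

\section{Propagation failure}
\label{sec:failure}

To prove Theorem \ref{th:block}, we apply Lemma \ref{lem:step} to the stimulus, shift by one node, and repeat. Let $T_j$ be the duration of step $j$, let $\sigma_j=rT_j/\theta$, and let $z^j$ be the shifted slow variables at the start of that step. Thus $z^0=0$. As long as part (i) of the lemma applies, we have $t_j-t_{j-1}=T_j+O(1)$ and
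\[
z^{j+1}=S\big(z^j+\eps T_jG(P)\big)+o(r^2).
\]
Since $S$ is a contraction, the errors do not accumulate:
\begin{equation}\label{history}
z^j=\eps\sum_{l=1}^jT_{j-l}S^lG(P)+o(r^2),\qquad
\frac{\ell(z^j)}{\kappa_0\theta r^2}=e\sum_{l=1}^jq_l\sigma_{j-l}+o(1).
\end{equation}
If the earlier $\sigma_i$ have a fixed upper bound, the state at the start of step $j$ is admissible, with $B$ independent of $j$.

\subsection{Conduction above the threshold}

Let $M_c<\bar M<\infty$, and choose $M^\pm$ with $M_c<M^-<\bar M<M^+$. We claim that
\begin{equation}\label{sandwich}
\tau_j(M^+)\le\sigma_j\le\tau_j(M^-)\qquad\text{for all }j .
\end{equation}
Suppose that this holds for all indices below $j$. The earlier delays are then at most $\tau_f(M^-)$. By (\ref{history}) and (\ref{rec}), the value of $\zeta$ at step $j$ satisfies
\[
E(\tau_j(M^-))+(\bar M-M^-)-o(1)\le\zeta\le E(\tau_j(M^+))-(M^+-\bar M)+o(1).
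\]
It lies in a fixed compact subset of $(E_\infty,\infty)$, so $E(\sigma_j)=\zeta+o(1)$. All errors are independent of $j$, and (\ref{sandwich}) follows by induction. The functions $\tau_j$ are equicontinuous at $\bar M$ (Appendix \ref{app:rec}). Letting $M^\pm\to\bar M$ gives (\ref{delays}).

If $\bar M=\infty$, then $e=0$. The same induction gives $\sigma_j=\pi+o(1)$ uniformly in $j$. This is (\ref{delays}), because $\sqrt M\,\tau_j(M)\to\pi$ uniformly in $j$.

\subsection{Block below the threshold}

In case (b), $N$ applications of Lemma \ref{lem:step}(i) give $\sigma_j\to\tau_j(\bar M)$ for $j<N$. If $\bar M$ is finite, then at the next step
\[
\zeta=\bar M-\sum_{l=1}^Nq_l\tau_{N-l}(\bar M)<E_\infty,
\]
because $\bar M<M_N$. If $\bar M=-\infty$, then $N=0$, $e=0$ and $\zeta=-1$. In both cases Lemma \ref{lem:step}(ii) applies. Theorem \ref{th:block} is proved.

\section{Conclusion}
\label{sec:conclusion}

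Under (H1)--(H3), conduction near the depinning threshold is governed by the recursion (\ref{rec}). A long wait at one node inactivates the nodes ahead and lengthens the next wait. Above $M_c$ the delays converge, and below $M_c$ the recursion breaks down after finitely many steps. The relaxation time of the second fast variable enters the threshold through $Z$, and the two slow variables enter through the numbers $\kappa_l$.

Some questions remain open. We have not treated the exceptional values $\bar M=M_j$, at which the last node may follow a canard. We do not claim uniqueness or asymptotic stability of the waves. Below the threshold we prove failure of the stimulated impulse, and we do not exclude every traveling wave. The results are asymptotic and give no error bound at the physiological value $\eps=0.015$.

\appendix

\section{Properties of the recursion}
\label{app:rec}

Write $\mathrm{Ai}+i\,\mathrm{Bi}=\mathcal A^{1/2}\exp(i\psi)$. The Wronskian gives $\psi'=1/(\pi\mathcal A)$. By Eq.~9.11.4 of \cite{dlmf},
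\[
\mathcal A(\xi)=\pi^{-3/2}\int_0^\infty t^{-1/2}\exp(\xi t-t^3/12)\,dt ,
\]
so $\ln\mathcal A$ is increasing and convex. The eigenvalue is determined by $\psi(\tau-E)-\psi(-E)=\pi$. Differentiation gives $E'=-1/(w-1)$, where $w=\mathcal A(\tau-E)/\mathcal A(-E)>1$. Moreover,
\[
(\ln w)'=(1+|E'|)\,(\ln\mathcal A)'(\tau-E)-|E'|\,(\ln\mathcal A)'(-E)>0 .
\]
Hence $E''>0$. Since $E(\tau)+K\tau$ tends to infinity at both ends of $(0,\infty)$, the statements about its roots follow.

By induction, $\tau_j(M)$ is nondecreasing in $j$ and nonincreasing in $M$. For $M\ge M_c$ it is bounded by the smallest root of $E(\tau)+K\tau=M$, and so converges to that root. Conversely, if all $\tau_j$ are finite, then $q_1\tau_j<M$. They then converge to a root, so $M\ge M_c$.

Given $M_{j-1}$, the function $M-\sum_{l=1}^jq_l\tau_{j-l}(M)$ is continuous and strictly increasing on $(M_{j-1},\infty)$, with range $\mathbb R$. It equals $E_\infty$ at a single point, which defines $M_j$. The previous paragraph shows that $M_j\uparrow M_c$.

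By Dini's theorem, $\tau_j\to\tau_f$ locally uniformly on $(M_c,\infty)$. This gives equicontinuity. Finally, $\pi^2/\tau^2\le E(\tau)\le\pi^2/\tau^2+\tau$ and $\tau_0\le\tau_j\le\tau_f$. So $\sqrt M\,\tau_f$ and $\sqrt M\,\tau_j$ tend to $\pi$ as $M\to\infty$, uniformly in $j$.

\section{Depinning in the frog nerve}
\label{app:frog}

The remaining appendices prove Theorem \ref{th:frog}. The numerical bounds in them are evaluations of elementary functions at the indicated points.

Let $V=122v$ be the potential in millivolts, and let $\varpi(\xi)=\xi/(1-\exp(-\xi))$. The frog data of \cite{carpio} are
\begin{gather*}
g_{Na}=1.49,\quad g_K=0.27,\quad g_L=0.065,\quad V_L=0,\quad\lambda=14/15,\\
(\alpha_m,\beta_m)=0.03\,\big(\varpi(0.1V-2.5),\ 4\exp(-V/18)\big),\\
(\alpha_n,\beta_n)=0.79\,\big(0.1\,\varpi(0.1V-1),\ 0.125\exp(-V/80)\big),\\
(\alpha_h,\beta_h)=\big(0.07\exp(-V/20),\ 1/(1+\exp(3-0.1V))\big).
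\end{gather*}
The formula for $n_\infty$ printed in \cite{carpio} has $\exp(3-0.1V)$ where its $\Lambda_n$ has $\exp(1-0.1V)$. We use the latter, which is the standard HH form. Put
\[
\gamma=0.065+0.27n^4,\qquad Q(V)=1.49\,m_\infty^3\,(1-v)/v .
\]
We replace $\mathcal B$ by the smaller invariant box in which $v\le0.93$, $0.317\le n\le0.98$ and $h\le0.597$. There $\gamma>0.0677$.

\subsection{The shape of the source}

Let $\mathcal L=\ln(\alpha_m/\beta_m)$, as a function of $V$. Since $1/\varpi(\xi)=\int_0^1\exp(-\xi s)\,ds$, the quantities $(\ln\varpi)'$ and $-(\ln\varpi)''$ are the mean and the variance of a distribution on $[0,1]$. Hence $0<\mathcal L'<0.156$ and $-0.0025\le\mathcal L''\le0$, and $\mathcal L'>0.105$ for $V\le25$. Also $(\ln m_\infty)'=(1-m_\infty)\mathcal L'$.

For $V\le15$ we have $0.0529<m_\infty<0.251$. There the first and second $V$-derivatives of $\ln(m_\infty^3(1-v))$ exceed $0.226$ and $-0.026$, so $m_\infty^3(1-v)$ is convex. Since $Q(0.3)$ and $Q(12)$ are less than $0.1$, it follows that throughout $\mathcal B$
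\begin{equation}\label{subthreshold}
hQ(V)<\gamma\qquad\text{for }0.3\le V\le12 .
\end{equation}
Thus there is a rest state with $0<V^*<0.3$. It satisfies
\[
0.585<h^*<0.597,\quad 0.317<n^*<0.323,\quad 0.87<1.49h^*<0.89,\quad \gamma(n^*)<0.068 .
\]
We also have $m_\infty^3<0.00026$ for $V\le1.5$, and $m_\infty>0.997$ for $V\ge100$. For derivatives with respect to $v$, these bounds give
\begin{equation}\label{shape}
\begin{gathered}
f''>0.04\ \text{ for }V\le15,\qquad f'<-0.05\ \text{ for }V\le1.5,\\
-0.96<f'<-0.89\ \text{ and }\ |f''|<1\ \text{ for }V\ge100 .
\end{gathered}
\end{equation}
Moreover, $f(1.5\mV)<-0.0006$, $f(0.92)>0.006$ and $f(0.93)<0$.

Let $0.003\le D\le0.0036$. Bounding the two monotone factors of $Q$ between the points $V=15,18,30,80,100$ shows that $Q>0.13$ on $[15,100]$. So $f(v)>2Dv$ in that range, and (H1) holds with $\vartheta=100\mV$.

\subsection{The critical front}

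A stationary front takes no value between $15$ and $100\mV$. Let it be nonincreasing, with $P_0<15\mV$ and $P_{-1}>100\mV$. The equation gives $f(P_0)<-0.0017$, and $f(P_k)\ge-DP_0>-0.00045$ for $k\ge1$. By convexity, $P_k<1.5\mV$ for $k\ge1$.

Now prescribe $P_0=\xi\in[0,15\mV]$. The equations for $k\ge1$ have a unique solution with values in $[0,1.5\mV]$. Those for $k\le-1$ have a unique solution above $100\mV$, and it lies in $[0.92,0.93]$. In both cases the ends of the interval are sub- and supersolutions, and uniqueness follows from $f'<0$. The resulting sequence $P$ is smooth in $(\xi,D)$, by the implicit function theorem. The remaining equation is
\[
\mathcal H(\xi,D):=f(\xi)+D(P_{-1}-2\xi+P_1)=0 .
\]

Let $\phi=\partial_\xi P$, so that $\phi_0=1$. By (\ref{shape}) and the maximum principle, $0<\phi_k\le0.072^k$ and $0<\phi_{-k}\le0.005^k$ for $k\ge1$. Differentiating the equations and pairing with $\phi$ gives
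\[
\mathcal H_D=\sum\phi_k\Delta P_k>0.67-2(0.078+0.006)>0,\qquad
\mathcal H_{\xi\xi}=\sum\phi_k^3f''(P_k)>0.03 .
\]

At $D=0.003$ we have $\mathcal H(8\mV)<-0.0026+0.0025<0$. At $D=0.0036$ we have $\mathcal H\ge F+0.00331$, where $F=0.87\,m_\infty^3(1-v)-0.0752\,v$ is convex. At $V=7,8,9,10$ the values of $10^5F$, to within $0.1$, are
\[
-302.8,\qquad-318.4,\qquad-319.2,\qquad-301.1 .
\]
Extending the chords gives $F>-0.0033$, so $\mathcal H>0$.

There is therefore exactly one $D_c\in(0.003,0.0036)$ with $\min_\xi\mathcal H=0$. The minimizer is unique. It is interior, because $\mathcal H>0$ at both ends. At that point $f(P_0)<0$, so $v^*<P_0<\nu$. On the two half-lines, $P_k-v^*$ and $\nu-P_k$ solve equations $D\Delta d_k=c_kd_k$ with $c_k\ge0.05$. They are thus positive and decay monotonically to zero. This proves (H2). The identity $\mathcal H_\xi=0$ says that $\phi$ also solves the linearized equation at $k=0$. So (H3) holds, with $a=\mathcal H_D$ and $2b=\mathcal H_{\xi\xi}$.

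We will also need that $P_0<10\mV$. This holds because $\mathcal H_\xi=0$ gives $f'(P_0)<0.0072$, while $F(10\mV)>F(9\mV)$ implies $f'(10\mV)>0.0072$.

\section{The spike of a single node}
\label{app:spike}

We call a node \emph{low} when $u\le[12\mV]$. Let $s=\eps t$ be the slow time.

\begin{lemma}\label{lem:spike}
Let $D\le0.0036$ and let $\eps$ be small. Suppose that at $s=0$ a node is excited, with $h\ge0.585$ and $n\le0.323$. Let its neighbors have arbitrary piecewise continuous potentials in $[0,0.93]$. Then the node is low for $4.9\le s\le5$. Moreover, $n\ge n(0)$ and $h\le h(0)-0.05s$ for $0\le s\le5$.
\end{lemma}

\begin{proof}
Dots denote derivatives with respect to $s$, and we put $p=h/\gamma$. A bound $u\ge[V]$ persists as long as $hQ(V)>\gamma+0.0072$. We use the values $Q(80)>0.76$, $Q(60)>1.37$ and $Q(45)>1.71$.

\emph{1. The plateau.} At all times, $h\ge0.585\exp(-0.934s)$ and $1-n\ge0.677\exp(-0.82s)$. Hence $p>0.65$ for $s\le1.65$. For $s\le1.5$ we have $h>0.144$ and $\gamma<0.177$, so $V\ge60$. On that interval $\dot h\le\lambda(0.0035-0.956h)$, which gives $h(1.5)<0.16$.

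As long as $n<0.7$ we have $\gamma<0.13$. Under this condition, $V\ge80$ up to $s=1.25$, and $V\ge60$ up to $s=1.88$. The corresponding bounds are $\dot n\ge0.79(0.7-0.747n)$ and $\dot n\ge0.79(0.503-0.563n)$. They give $n(1.25)>0.64$ and $n(1.88)>0.7$. So $n$ reaches $0.7$ before $s=1.88$, and until then $p>0.62$ and $V\ge60$.

Let $s_1$ be the first time at which $p=0.62$. Once $n\ge0.7$, the bounds $V\ge45$ and $n\ge0.7$ persist until $s_1$. For $1.5\le s\le s_1$ we then have $h\le0.009+0.151\exp(-0.769(s-1.5))$. It follows that
\[
1.65<s_1<2.5,\qquad h(s_1)<0.15,\qquad n(s_1)\ge0.7 .
\]

\emph{2. The end of the plateau.} Let $s_2$ be the first time after $s_1$ at which $V=27$ or $p=0.5$. On $[s_1,s_2]$ we have $n\ge0.699$, because $n_\infty(27\mV)>0.699$. The rates at $V=27$, together with $h\ge\gamma/2$, give
\[
\frac{\dot p}{p}\le\frac{0.0339+0.2536n^4-0.1774n^3}{\gamma}-0.414\le-0.09 .
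\]
The last inequality follows from $n^3(0.1774-0.1662n)\ge0.0129$ on $[0.699,0.98]$. The left side is unimodal, so it suffices to check the endpoints. Thus $p(s_2)\le0.62$ and $s_2<2.5+(\ln1.24)/0.09<4.895$.

\emph{3. The fall.} During a bounded interval of $t$ after $s_2$, the slow variables change by $O(\eps)$, and $2D/\gamma<0.056$. Hence
\[
v'\le\gamma\,[(1.49pm^3+0.056)(1-v)-v].
\]
Let $\Gamma_p(V)=122w/(1+w)$, where $w=1.49p\,m_\infty^3+0.056$. If $\Gamma_p(V_1)<V_2$, then a persistent bound $V\le V_1$ improves to $V\le V_2$ within a bounded time. Each of the following lists satisfies $\Gamma_p(V_i)<V_{i+1}$:
\[
\begin{array}{l|ccccccccccccc}
V\ (p=0.5)&122&54.3&49.3&46.8&45.1&43.8&42.6&41.5&40.3&39&37.4&35.3&32.2\\
m_\infty^3\le&1&.832&.758&.711&.674&.644&.615&.586&.554&.517&.470&.406&\\ \hline
V\ (p=0.62)&32.2&31.2&29.4&26&20&11.5\\
m_\infty^3\le&.311&.282&.231&.147&.051
\end{array}
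\]
If $p(s_2)=0.5$, the first list leads to $V\le32.2$. Otherwise $V=27$ and $v'\le0$ at $s_2$, so
\[
1.49pm^3\le1.056\cdot27/95<0.301 .
\]
The rectangle $V\le32.2$, $1.49p(s_2)m^3\le0.301$ is invariant for bounded times, because $0.357<32.2/89.8$ and $1.49\cdot0.62\cdot0.311<0.301$. So $V\le32.2$ in this case too. By the second list, the node becomes low before $s=4.9$.

\emph{4. The refractory phase.} At all times, $\dot h\le0.11(0.597-h)$ and $\dot n\ge-0.145(n-0.317)$. On $[s_1,5]$ this gives $h<0.29$, $n>0.552$ and $\gamma>0.09$. At $V=12$ we have $Q<0.097$, and therefore
\[
hQ+0.0072\,(0.93-v)/v<0.29\cdot0.097+0.061<\gamma .
\]
So the node stays low until $s=5$. The last assertion of the lemma follows from the bounds in steps 1 and 4.
\end{proof}

\section{Return to rest}
\label{app:rest}

By (\ref{subthreshold}), the constant $[12\mV]$ is a supersolution for all values of the slow variables in $\mathcal B$. A low fiber therefore stays low. So does a low half-line, as long as the adjacent node is low.

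A low fiber tends to rest uniformly. To prove this, let $V^+=\limsup_t\sup_kV_k$ and $V^-=\liminf_t\inf_kV_k$. Asymptotically, each gate lies between its steady values at $V^-$ and $V^+$. The equation for $v$ then gives $V^+\le\Gamma(V^+,V^-)$ and $V^-\ge\Gamma(V^-,V^+)$, where
\[
\Gamma(V,V')=\frac{122w}{1+w},\qquad w=\frac{1.49\,m_\infty(V)^3\,h_\infty(V')}{\gamma(n_\infty(V'))}.
\]
The first inequality and (\ref{subthreshold}) imply $V^+<0.3$. On $[0,0.3]^2$ we have $\Gamma<0.3$, and the partial derivatives of $\ln w$ are bounded by $0.47$ and $0.6$. So $\Gamma$ is a contraction there, and $V^+=V^-=V^*$. The same argument applies to a wave profile that is low for all large arguments.

\subsection{The waves are pulses}

In Section \ref{sec:waves}, take $J$ small and choose an integer $k_*$ with $\eps k_*\theta\tau/r\in[4.93,4.97]$ for all $\tau\in J$. Add to the definition of $\mathcal K_\tau$ the condition that all nodes $k\le-k_*$ are low. The intervals remain nonempty, because $k_*>R(r)$ and $\delta_1\rho^{-k_*}>1$. As before, there is a fixed point with $T=\theta\tau/r$, at which the shifted state satisfies all the original constraints. We must check that it also satisfies the new one.

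The trajectories of the nodes $-1,-2,\dots,-k_*+1$ on $[0,T]$ join continuously into the trajectory of a single node. This node starts excited, with $z=o(1)$. By Lemma \ref{lem:spike}, it is low at time $(k_*-1)T$. So the projection has no effect at $k=-k_*$, and node $-k_*$ continues the trajectory. By the same lemma, that node is low throughout $[0,T]$. The half-line behind it therefore stays low, and the projection has no effect anywhere. We obtain a traveling wave whose profile is eventually low. Hence $X(+\infty)=X^*$.

\subsection{The block is permanent}

In Theorem \ref{th:block}(b), relabel node $N$ as node $0$. Every node $k<0$ is excited at some slow time $o(1)$, with $z_k=o(1)$. By Lemma \ref{lem:spike}, all these nodes are low at $s=4.95$.

By Lemma \ref{lem:step}(ii) with small $\eta$, there is an interval of slow times, of fixed positive length, on which $u_0<\bP_0$ and $u_k\le[1.5\mV]$ for $k\ge1$. The second bound persists as long as the first does, because $P_0<10\mV$ and
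\[
1.49\cdot0.597\cdot0.00026-0.0677\cdot0.0122+0.0036\cdot0.07<0 .
\]
It suffices to show that the first bound persists until $s=4.95$. The whole fiber is then low, so it stays low and tends to rest.

Suppose instead that $v_0$ first returns to $P_0$ at slow times that converge, along a subsequence, to some $s\in(0,4.95]$. Move these times to $t=0$ and pass to a limit. We obtain a solution for $t\le0$ with $D=D_c$, constant slow variables, and $v_0\le v_0(0)=P_0$. Lemma \ref{lem:spike} and the gating rates at $V=0$ give
\begin{align*}
h_k&\le h^*-0.05s, & n_k&\ge n^* &&(k<0),\\
h_k&\le h^*+0.0012s, & n_k&\ge n^*-0.0007s &&(k\ge0).
\end{align*}
Consequently, $f_k(v)=-I(v,m_\infty(v),n_k,h_k)$ satisfies
\[
f_k-f\le
\begin{cases}
-0.005\,s, & k<0,\quad 100\mV\le v\le0.93,\\
10^{-5}s, & k=0,\quad v\le10\mV,\\
10^{-6}s, & k\ge1,\quad v\le1.5\mV .
\end{cases}
\]

Let $\bar v_k=\sup_{t\le0}v_k$. The solution is bounded for all negative times, so $m_k\le m_\infty(\bar v_k)$. Then
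\[
v_k'\le D(\bar v_{k+1}+\bar v_{k-1}-2v_k)-I(v_k,m_\infty(\bar v_k),n_k,h_k).
\]
The right side is affine and decreasing in $v_k$, so $v_k$ never exceeds its zero. For $d=\bar v-P$ this means that
\[
D\Delta d_k+f_k(\bar v_k)-f(P_k)\ge0,\qquad d_0=0 .
\]
By (\ref{shape}) and the maximum principle, $d_k\le2\cdot10^{-5}s$ for $k\ge1$, and $d_k\le0$ for $k<0$.

We claim that $d_{-1}\le-0.005s$. This is clear if $\bar v_{-1}<100\mV$. Otherwise the inequality at $k=-1$ gives $(2D+0.96)|d_{-1}|\ge0.005s$, and the claim follows. The inequality at $k=0$ now yields
\[
0\le0.003\,(-0.005+2\cdot10^{-5})\,s+10^{-5}s<0 .
\]
This contradiction completes the proof of Theorem \ref{th:frog}.

\end{document}
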